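# Constraint Satisfaction Problems over Skolem Arithmetic with Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of Constraint Satisfaction Problems (CSPs) over Skolem Arithmetic when variables may also be compared by size. Without the order these problems lie in NP, while the first-order theory of $(\mathbb N;\times,<)$ is undecidable. We prove that, for any finite set of relations first-order definable in $(\mathbb N;\times)$ without constants, the CSP with order is in NEXP. The bound is attained: multiplication, order, the primes and the prime powers give an NEXP-complete CSP. When constants are allowed, we prove decidability under the hypothesis that the numbers $1/\log p$, for $p$ prime, are linearly independent over $\mathbb Q$. This hypothesis follows from Schanuel's conjecture.

## 1 Introduction

In a *constraint satisfaction problem* one fixes a structure and asks whether a given conjunction of atomic formulas can be satisfied in it. Over a finite domain the problem is in NP. Over the integers it need not even be decidable, so it is natural to draw the relations from a decidable theory. Glaßer, Jonsson and Martin [9] did this for Skolem Arithmetic, the theory of $(\mathbb N;\times)$. They observed that all its finite signature reducts have their CSPs in NP, and found both tractable and NP-complete cases. They also asked for natural CSPs in this area that are complete for higher classes.

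The relations of Skolem Arithmetic describe how a number factorises, but not how large it is. Our question is whether its CSPs remain decidable when the order is added, and at what cost. There is reason for doubt. Successor has a universal definition from $<$, and addition is definable from successor and multiplication [19]. By Matiyasevich's theorem [15], already the $\exists^*\forall^*$-theory of $(\mathbb N;\times,<)$ is undecidable. The relations we permit have definitions with arbitrarily many quantifier alternations, and only the order is kept outside those quantifiers.

In the first part of the paper we answer the question for relations defined without constants. The CSP is then always in NEXP (Theorem 5). It is NEXP-complete for $(\mathbb N;\times,<,\mathrm{Prime},\mathrm{Pow})$, where Prime is the set of primes and Pow the set of prime powers (Theorem 10). Removing any one of these four relations brings the problem down to NP. Least solutions can be triply exponential, so the algorithm cannot simply guess one.

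In the second part we allow constants. Some primes are then fixed, and the arithmetic of their logarithms matters. We prove decidability (Theorem 14) under the following consequence of Schanuel's conjecture.

> **(LI)** The numbers $1/\log p$, for $p$ prime, are linearly independent over $\mathbb Q$.

Conversely, any decision procedure would give a zero test for integer combinations of these numbers (Proposition 15). We know of no such test that is unconditional.

**Related work.** Earlier work on multiplication with order concerns full first-order theories. The theory remains decidable when the order is restricted to primes [16], but not when it is restricted to primes and their squares [5]. We have not found the existential problem studied here in the literature.

Our upper bound is a reduction to existential Presburger Arithmetic with divisibility (EPAD), which is decidable [2,13] and in NEXP [12]. Barros, Cadilhac and Pérez [1] recently proved EPAD to be NEXP-hard, and Cantone [6] did the same for prequadratic constraints. We borrow from [1] the idea of making two divisibilities share a quotient. Their gadgets rely on exact linear relations, which cannot hold among logarithms of distinct primes, so ours must work with strict inequalities alone. In Section 4, branching on bounded quotients follows Lipshitz [13]. Kronecker's theorem is applied to inequalities between powers in [11], and independence conditions like (LI) appear in [3].

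## 2 Preliminaries

Let $\mathbb N^+=\mathbb N\setminus\{0\}$ and $\mathrm{Pow}=\{p^k: p\text{ prime},\ k\ge1\}$. Logarithms are to base 2, and $T_k:=2^{2^k}$. For $\bar x\in(\mathbb N^+)^n$, let $v_p(\bar x)\in\mathbb N^n$ be the vector of exponents of the prime $p$ in $\bar x$. Distances between real vectors are in the maximum norm.

A *reduct* of a structure has the same domain, and relations that are first-order (fo) definable in that structure. We write $(\Gamma,<)$ for the expansion of $\Gamma$ by the usual order. We treat $\times$ as a ternary relation and abbreviate iterated products in the usual way.

A *linear set* has the form $b+A\mathbb N^r$, where the vector $b$ and the matrix $A$ have entries in $\mathbb N$. A *semilinear set* is a finite union of linear sets. We use three known results.

**Theorem 1 ([17,7], with [8]).** *From an fo-formula $\psi(x_1,\dots,x_k)$ over $(\mathbb N^+;\times)$ one can compute a threshold $t\ge1$, a partition of $\mathbb N^k\setminus\{0\}$ into finitely many semilinear sets called* colours*, and a set of* admissible profiles*, such that $\psi(\bar x)$ holds iff the profile of $\bar x$ is admissible. The* profile *of $\bar x$ records, for each colour $C$, the minimum of $t$ and the number of primes $p$ with $v_p(\bar x)\in C$.*

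**Theorem 2 ([12]).** *EPAD, the existential theory of $(\mathbb Z;+,<,\mid\,,0,1)$, is in NEXP.*

**Theorem 3 ([6, Section 6], see also [1]).** *The following problem is NEXP-hard. Given $n$ in unary and equations of the forms $s=1$, $s+t=r$ and $s\cdot t=r$, is there a solution in $\{1,\dots,T_n\}$?*

Since [1,6] are preprints and use slightly different formats, we prove Theorem 3 in the appendix.

A *system* is a conjunction, in variables ranging over $\mathbb N^+$, of *order atoms* $x<y$ and *Skolem atoms* $R(\bar x)$, where $R$ is fo-definable in $(\mathbb N^+;\times)$.

Let $\Gamma$ be a reduct of $(\mathbb N;\times)$. An existential sentence over $(\Gamma,<)$ reduces nondeterministically to a system. Guess which variables are $0$ and which atoms are true, and replace each false order atom by an equality or by the reverse order atom. Then eliminate $0$ from the definitions of the relations, by splitting each quantifier into a zero case and a positive case. If $\Gamma$ has finite signature, this takes polynomial time and the resulting relations $R$ come from a fixed finite list.

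## 3 CSPs over ordered reducts of Skolem Arithmetic

Table 1 summarises this section.

| Relations on $\mathbb N$ | Complexity of the CSP | Reference |
|---|---|---|
| $<$, Prime, Pow | in P | acyclicity |
| $\times$, $<$, Pow | in P | Proposition 6 |
| $\times$, $<$, Prime | NP-complete | Proposition 6 |
| $\times$, Prime, Pow | NP-complete | [9] |
| $\times$, $<$, Prime, Pow | NEXP-complete | Theorem 10 |
| $<$ and a finite signature reduct of $(\mathbb N;\times)$ | in NEXP | Theorem 5 |

*Table 1. CSPs without constants.*

### 3.1 Upper bounds

In the absence of constants, the sizes of the primes may be treated as free parameters. A *weighted solution* of a system in $n$ variables consists of vectors $v_1,\dots,v_m\in\mathbb N^n$ and real weights $w_1,\dots,w_m>0$ such that

- the tuple $\prod_i p_i^{v_i}$ satisfies the Skolem atoms, where $p_1,\dots,p_m$ are distinct primes, and
- the real vector $\sum_i w_iv_i$ satisfies the order atoms.

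The first condition does not depend on the choice of primes, since every permutation of the primes induces an automorphism of $(\mathbb N^+;\times)$.

**Lemma 4.** *A system has a solution iff it has a weighted solution. In that case it has one with integer weights and $m\le n+\sum_\alpha t_\alpha c_\alpha$. Here $\alpha$ ranges over the Skolem atoms, and $t_\alpha$ and $c_\alpha$ are the threshold and the number of colours of $\alpha$.*

*Proof.* Take a weighted solution and a large real $\rho$. Bertrand's postulate gives distinct primes with $\log p_i=\rho w_i+O(1)$. For $\bar x=\prod_i p_i^{v_i}$ we have $\log\bar x=\rho\sum_iw_iv_i+O(1)$. The order atoms are strict, so $\bar x$ is a solution once $\rho$ is large enough.

Conversely, a solution $\bar x$ gives the vectors $v_p(\bar x)$ with weights $\log p$. For each atom $\alpha$ and each of its colours, mark $t_\alpha$ primes of that colour, or all of them if there are fewer. Deleting unmarked primes changes no profile. By Carathéodory's theorem for cones, the weighted sum of the unmarked vectors is a positive combination of at most $n$ of them. Keep only these unmarked vectors, with their new weights. Finally, perturb all weights to rationals, which strictness permits, and clear denominators. ∎

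**Theorem 5.** *Let $\Gamma$ be a finite signature reduct of $(\mathbb N;\times)$. Then $\mathrm{CSP}(\Gamma,<)$, and indeed the existential theory of $(\Gamma,<)$, is in NEXP.*

*Proof.* Pass to a system and guess $m$ within the polynomial bound of Lemma 4. Write $v_i|_\alpha$ for the subtuple of $v_i$ given by the arguments of the Skolem atom $\alpha$. For each $i\le m$ and each $\alpha$, guess a linear set $b_{i\alpha}+A_{i\alpha}\mathbb N^{r_{i\alpha}}$ that is to contain $v_i|_\alpha$. This set is either $\{0\}$ or one of the fixed linear sets making up a colour. The guesses determine all profiles, and we check that these are admissible.

Now ask for $w_i\in\mathbb N^+$, $y_i\in\mathbb N^n$ and $u_{i\alpha}\in\mathbb N^{r_{i\alpha}}$ such that

- $w_i$ divides every entry of $y_i$ and of each $u_{i\alpha}$,
- $y_i|_\alpha=w_ib_{i\alpha}+A_{i\alpha}u_{i\alpha}$, and
- $\sum_iy_i$ satisfies the order atoms.

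Through $v_i=y_i/w_i$, this says precisely that there is a weighted solution with integer weights that agrees with the guesses. It is an EPAD sentence of polynomial size, so Theorem 2 applies. ∎

Since Theorem 1 is effective, the problem remains decidable when the fo-definitions of the relations are part of the input.

**Proposition 6.** *$\mathrm{CSP}(\mathbb N;\times,<,\mathrm{Pow})$ is in P, and $\mathrm{CSP}(\mathbb N;\times,<,\mathrm{Prime})$ is NP-complete.*

*Proof.* For the first claim we remove zeros as in [9]. Let $S$ be the least set of variables that contains the arguments of Pow and the right-hand sides of order atoms, and that satisfies $z\in S\Leftrightarrow\{x,y\}\subseteq S$ for every atom $x\times y=z$. Variables in $S$ are positive in every solution. Setting all other variables to $0$ then satisfies every atom in which they occur.

In the remaining atoms, take logarithms and relax $\mathrm{Pow}(x)$ to $\log x>0$. This gives a homogeneous linear program in non-negative variables. If it is feasible, it has an integer solution, and the corresponding powers of 2 solve the instance.

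For the second claim, atoms $x\times y\times z=p$ with a common prime variable $p$ encode positive 1-in-3-SAT. For membership in NP, pass to a system. In a weighted solution, each $v_i$ satisfies the linear equations given by the $\times$-atoms. Each coordinate constrained by Prime is $1$ in one $v_i$ and $0$ in all others.

Let $b_i\le v_i$ be a minimal non-negative integer solution of these equations with the same Prime-coordinates as $v_i$. It has polynomial bit length [18]. The difference $v_i-b_i$ lies in the cone $C$ of non-negative real solutions that vanish on the Prime-coordinates. So we guess the $b_i$, and use linear programming to look for $w_i>0$ and $y\in C$ such that $y+\sum_iw_ib_i$ satisfies the order atoms. If these exist, we may take $y$ integral, and $y,b_1,\dots,b_m$ are then the vectors of a weighted solution. ∎

### 3.2 Lower bounds

We work on a logarithmic scale, with variables ranging over the positive reals. Write $D(w,u)$ for $u/w\in\mathbb N^+$, and call $u$ the *dividend* of this atom. A *ratio formula* is an existentially quantified conjunction of

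- strict inequalities between non-empty sums of variables, with repetitions allowed, and
- atoms $D(w,u)$ on two distinct variables, where a dividend occurs in no other $D$-atom.

**Lemma 7.** *Truth of ratio sentences reduces in polynomial time to $\mathrm{CSP}(\mathbb N;\times,<,\mathrm{Prime},\mathrm{Pow})$.*

*Proof.* For each variable $y$ take an integer variable $X_y$ with $X_y<X_y\times X_y$, so that $X_y\ge2$. Replace sums by products, and $D(w,u)$ by $\mathrm{Prime}(X_w)\wedge\mathrm{Pow}(X_w\times X_u)$. The logarithms of an integer solution form a real solution.

Conversely, take a real solution and a large $\rho$. If $y$ is not a dividend, let $X_y$ be a prime with $\log X_y=\rho y+O(1)$. For each atom $D(w,u)$, put $X_u=X_w^{u/w}$. Then $\log X_y=\rho y+O(1)$ for every variable, so all the inequalities hold when $\rho$ is large. ∎

An integer $c$ will be stored as a pair $W,U$ with $U=cW$. The next two formulas multiply small quantities by $c$, through a small change in $W$.

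$$\begin{aligned}
\mathrm{Less}(W,U;w,u)&:=\exists M,V\ \ D(M,V)\ \wedge\ W<M<W+w\ \wedge\ U+u<V<U+W,\\
\mathrm{More}(W,U,E;w,u)&:=\exists M,V\ \ D(M,V)\ \wedge\ W+w<M<W+E\ \wedge\ U<V<U+u.
\end{aligned}$$

**Lemma 8.** *Let $U=cW$ with $c\in\mathbb N^+$.*

1. *$\mathrm{Less}(W,U;w,u)$ implies $u<cw$. The converse holds if $cw\le W$.*
2. *Suppose $cE\le W$. Then $\mathrm{More}(W,U,E;w,u)$ implies $u>cw$. The converse holds if $w<E$.*

*Proof.* Write $V=kM$.

1. From $kW<V<(c+1)W$ we get $k\le c$. Hence $u<V-U\le c(M-W)<cw$. For the converse, choose $w'$ with $u/c<w'<w$, and take $M=W+w'$ and $V=cM$.
2. From $(c-1)M<(c-1)W+cE\le U<V$ we get $k\ge c$. Hence $u>V-U\ge c(M-W)>cw$. For the converse, choose $w'$ with $w<w'<\min(E,u/c)$, and take $M=W+w'$ and $V=cM$. ∎

To meet the hypothesis $cE\le W$, we must bound $c$ from above and $W/E$ from below.

**Lemma 9.** *Given $k$ in unary, one can construct in polynomial time ratio formulas such that*

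1. *$\mathrm{Near}_k(w,u)$ holds iff $u<T_kw$;*
2. *$\mathrm{Num}_k(W,U)$ holds iff $U/W\in\{1,\dots,T_k\}$;*
3. *$\mathrm{Far}_k(w,u)$ implies $u>3T_kw$, and holds whenever $u/w$ is sufficiently large.*

*Proof.* Let $\mathrm{Near}_0(w,u)$ be $u<2w$, and put

$$\begin{aligned}
\mathrm{Num}_k(W,U)&:=\exists U'\ \ D(W,U)\wedge\mathrm{Near}_k(W,U')\wedge U<U'+W,\\
\mathrm{Near}_{k+1}(w,u)&:=\exists W,U,y\ \ \mathrm{Num}_k(W,U)\wedge\mathrm{Less}(W,U;w,y)\wedge\mathrm{Less}(W,U;y,u).
\end{aligned}$$

Claim 1 for $k$ gives Claim 2 for $k$. If $\mathrm{Near}_{k+1}(w,u)$ holds with $U=cW$, then Lemma 8 gives $u<cy<c^2w\le T_{k+1}w$. Conversely, if $u<T_{k+1}w$, take $c=T_k$, any $y$ with $u/c<y<cw$, and $W$ large. This proves Claims 1 and 2.

Let $\mathrm{Far}_0(w,u)$ be $6w<u$, and put

$$\begin{aligned}
\mathrm{Far}_{k+1}(w,u):=\exists M,V,M',V'\ \ &\mathrm{Far}_k(w,M)\wedge D(M,V)\wedge D(M',V')\\
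&\wedge\ M<M'<M+w\\
&\wedge\ 3V+M<3V'<3V+2M\ \wedge\ V'<u.
\end{aligned}$$

Suppose this holds, and write $V'=jM'$. The positive number $j(M'-M)$ is congruent modulo $M$ to $V'-V$, which lies in $(M/3,2M/3)$. Hence $jw>j(M'-M)>M/3$, and

$$u>jM>\frac{M^2}{3w}>3T_k^2\,w=3T_{k+1}w.$$

For the remaining assertion, assume $w=1$ by homogeneity. Fix $M$ with $\mathrm{Far}_k(1,M)$ and an integer $j>M$. Then $M'=M+M/(2j)$, $V=jM$ and $V'=jM'$ are witnesses for every $u>V'$.

Each recursion uses the previous formula only once, so all the formulas have $O(k+1)$ atoms. No free variable of any of these formulas occurs in a $D$-atom, apart from the displayed atom of $\mathrm{Num}_k$. The condition on dividends is therefore met. ∎

**Theorem 10.** *$\mathrm{CSP}(\mathbb N;\times,<,\mathrm{Prime},\mathrm{Pow})$ is NEXP-complete.*

*Proof.* Prime and Pow are fo-definable in $(\mathbb N;\times)$, so membership follows from Theorem 5. By Lemma 7, it remains to turn an instance of the problem in Theorem 3 into a ratio sentence.

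Take variables $E,W$ with $\mathrm{Far}_n(E,W)$. For each unknown $s$, take a variable $U_s$ with $\mathrm{Num}_n(W,U_s)$, and write $c_s=U_s/W$. Then $c_s\in\{1,\dots,T_n\}$ and $c_sE\le W$. Abbreviate $\mathrm{Less}(W,U_s;w,u)$ to $\mathrm{Less}_s(w,u)$, and $\mathrm{More}(W,U_s,E;w,u)$ to $\mathrm{More}_s(w,u)$.

For an equation $s=1$, add $U_s<2W$. For $s+t=r$, add $U_s+U_t<U_r+W$ and $U_r<U_s+U_t+W$. By integrality, these say that $c_s=1$ and that $c_s+c_t=c_r$, respectively.

For an equation $s\cdot t=r$, take new variables $w,y_1,\dots,y_6$ and add

$$\begin{aligned}
&\mathrm{More}_s(w,y_1)\wedge\mathrm{More}_t(y_1,y_2)\wedge\mathrm{Less}_r(w,y_3)\wedge y_2<y_3+w,\\
&\mathrm{Less}_s(w,y_4)\wedge\mathrm{Less}_t(y_4,y_5)\wedge\mathrm{More}_r(w,y_6)\wedge y_6<y_5+w.
\end{aligned}$$

By Lemma 8, the first line gives $c_sc_tw<y_2<(c_r+1)w$, and the second gives $c_rw<y_6<(c_sc_t+1)w$. Thus $c_sc_t=c_r$. So every solution of the ratio sentence yields a solution of the equations in $\{1,\dots,T_n\}$.

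Conversely, let $(c_s)$ be such a solution. For each product put $w=1$. Choose $y_1,y_4$ close to $c_s$, and then $y_2,y_3,y_5,y_6$ within $1/4$ of $c_r$, so that

$$y_1>c_s,\quad y_2>c_ty_1,\quad y_3<c_r,\quad y_4<c_s,\quad y_5<c_ty_4,\quad y_6>c_r.$$

Take $E$ greater than $1$ and all these numbers. Then take $W$ so large that $\mathrm{Far}_n(E,W)$ holds, and put $U_s=c_sW$. Since $W>T_nE$, the converse parts of Lemma 8 apply, and all constraints are satisfied. ∎

*Example.* Apply the reduction to $e=1$, $s_0=e+e$ and $s_{j+1}=s_j\cdot s_j$ for $j<n$. We obtain a satisfiable instance with $O(n)$ atoms in which some variable must be the $T_n$-th power of a prime. Its value is at least $2^{2^{2^n}}$.

One unary relation is enough, in the format studied in [9].

**Corollary 11.** *Let $Q=\{pq^k: p\ne q\text{ primes},\ k\ge1\}$. Then $\mathrm{CSP}(\mathbb N;\times,<,Q)$ is NEXP-complete.*

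*Proof.* Theorem 5 gives membership. For hardness, restrict $x$ and $y$ to be at least 2, as in Lemma 7. Then $\exists y\ Q(x^2y)$ defines Pow. If both $Q(x^2y)$ and $Q(xy^2)$ hold, then $x$ and $y$ are powers of different primes and both exponents are 1. Hence $\exists y\ Q(x^2y)\wedge Q(xy^2)$ defines Prime. ∎

## 4 CSPs with order and constants

We now allow Skolem atoms to be defined in $(\mathbb N^+;\times,1,2,\dots)$. Lemma 4 fails, because an instance can bound a prime from above. We therefore keep the true logarithms.

A *scheme* has finitely many *slots* $i$, each with a rank $r_i\ge0$ and coordinates $w_i\in\mathbb R$ and $u_i\in\mathbb R^{r_i}$. It also has a finite set $\mathcal A$ of integer linear forms in these coordinates. A slot is of one of three kinds:

- a *named* slot holds a specified prime, different for different slots;
- a *single* slot holds one unspecified prime;
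- a *pool* holds an unspecified finite set of primes, possibly empty.

Named and single slots are called *simple*. A *filling* assigns disjoint sets of primes to the slots accordingly. To each prime $p$ in slot $i$ it assigns a vector $\lambda_p$, taken from $\mathbb Z^{r_i}$ if the slot is simple and from $\mathbb N^{r_i}$ if it is a pool. All forms in $\mathcal A$ must be positive at the point given by

$$w_i=\sum_{p\text{ in slot }i}\log p,\qquad u_i=\sum_{p\text{ in slot }i}(\log p)\,\lambda_p .$$

For a simple slot, we can require $\lambda_p\ge0$ by including the forms $u_{ij}+w_i$.

From a system with constants we can compute finitely many schemes, such that the system is satisfiable iff one of them has a filling. Apply Theorem 1 to the conjunction of the Skolem atoms, with the constants as extra arguments. Its truth depends only on the colours of the primes dividing the constants, and on the profile of the other primes. For each choice of these data that makes it true, create slots as follows.

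- Each prime dividing a constant gets a named slot.
- A colour with profile value $j$ gets $j$ single slots.
- If $j$ equals the threshold, that colour also gets one pool for each of its linear sets.

Here we fix the known exponents of the constants, so that a colour becomes a semilinear condition on $v_p(\bar x)$. For each simple slot, choose one linear set of its colour and require $\lambda_p\ge0$. If slot $i$ has the linear set $b_i+A_i\mathbb N^{r_i}$, then $\log\bar x=\sum_i(w_ib_i+A_iu_i)$. So each order atom says that an integer linear form is positive, as required.

To decide whether a scheme has a filling, we sort its forms by order of magnitude. The *size coordinates* are all the $w_i$, together with the entries of $u_i$ for pools $i$. Let $\mathcal A^+$ consist of $\mathcal A$ and the size coordinates, and let $K$ be the open cone on which all forms in $\mathcal A^+$ are positive.

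A *layering* is a map $\ell:\mathcal A^+\to\{0,\dots,s\}$, with $s\le|\mathcal A^+|$, under which the size coordinates of level 0 are exactly the $w_i$ of the named slots. The level of slot $i$ is $\ell(w_i)$. For $1\le l\le s+1$ define the rational subspace

$$F_l=\{z: a(z)=0\text{ for all }a\in\mathcal A^+\text{ with }\ell(a)<l\}.$$

The layering is *good* if the following hold.

- **(a)** Some $z_0\in K$ has $w_i(z_0)=\log p_i$ for every named slot $i$, where $p_i$ is its prime.
- **(b)** For $1\le l\le s$, some $e_l\in F_l$ has $a(e_l)>0$ whenever $\ell(a)\ge l$.
- **(c)** For every simple slot $i$, the map $u_i$ sends $F_{\ell(w_i)+1}$ onto $\mathbb R^{r_i}$.

The existence of a good layering is decidable. Conditions (b) and (c) are questions of rational linear programming and linear algebra. Fourier–Motzkin elimination reduces (a) to the signs of rational combinations of the $\log p_i$, and hence to comparisons of integers.

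We use Kronecker's theorem in the following form. If $Y$ is a subspace of $\mathbb R^k$, then $\theta$ lies in the closure of $Y+\mathbb Z^k$ iff $\langle m,\theta\rangle\in\mathbb Z$ for every $m\in\mathbb Z^k$ orthogonal to $Y$.

**Lemma 12.** *Assume (LI). A scheme with a good layering has a filling.*

*Proof.* Choose $\delta>0$ such that every point within $\delta$ of $z_0$ lies in $K$. Reserve two new primes $q_i,q_i'$ for each pool $i$, and let $h$ be the number of slots. Choose $\Lambda>0$ so that every real $t\ge\Lambda$ has the following properties.

1. For each pool $i$, it is within $\delta$ of an element of $\mathbb N\log q_i+\mathbb N\log q_i'$.
2. Each of the numbers $t$ and $t-\log(q_iq_i')$ is within $\delta$ of $\log p$ for more than $3h$ primes $p$.

The first is possible because $\log q_i/\log q_i'$ is irrational, and the second by the prime number theorem.

For $l=1,\dots,s+1$ we construct $z_l=z_{l-1}+d_l$, where $d_l\in F_l$ and $a(d_l)\ge\Lambda$ whenever $\ell(a)\ge l$. No form in $\mathcal A^+$ decreases, so every point within $\delta$ of $z_l$ lies in $K$. After step $l$, we give each single slot $i$ of level $l$ a new prime $p_i$ with $|\log p_i-w_i(z_l)|\le\delta$. Later steps do not change $w_i$.

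At step $l$, let $J$ be the set of simple slots of level below $l$. These already have their primes. Define

$$\pi(d)=\big(u_i(d)/\log p_i\big)_{i\in J}\qquad(d\in F_l).$$

Let $\theta_i=-u_i(z_{l-1})/\log p_i$ if $i\in J$ has level $l-1$, and $\theta_i=0$ for the other $i\in J$. Suppose an integer vector $m=(m_i)_{i\in J}$ is orthogonal to $\pi(F_l)$. Then

$$\sum_{i\in J}\frac{\langle m_i,u_i(d)\rangle}{\log p_i}=0\qquad\text{for all }d\in F_l .$$

For rational $d$, hypothesis (LI) forces every numerator to vanish. Rational points span $F_l$, so by (c) we have $m_i=0$ for each slot of level $l-1$. Hence $\langle m,\theta\rangle=0$.

By Kronecker's theorem, there is $d\in F_l$ with $\pi(d)$ as close as we like to $\theta$ modulo integer vectors. If $l=s+1$, put $d_l=d$. If $l\le s$, Dirichlet's approximation theorem gives arbitrarily large $\rho$ with $\pi(\rho e_l)$ as close as we like to an integer vector. We then put $d_l=d+\rho e_l$, which by (b) has the required size. In both cases, make the approximations so close that the following vectors are within $\delta/(s+1)$ of $(\log p_i)\mathbb Z^{r_i}$:

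- $u_i(z_l)$, for $i\in J$ of level $l-1$;
- $u_i(d_l)$, for the other $i\in J$.

At the end, every simple slot has $(w_i,u_i)(z_{s+1})$ within $\delta$ of $(\log p_i,(\log p_i)\lambda)$ for some integer vector $\lambda$. Assign this vector to $p_i$.

Every coordinate of a pool $i$ is at least $\Lambda$ at $z_{s+1}$. By property 1, choose vectors for $q_i$ and $q_i'$ that approximate $u_i$ within $\delta$. By property 2, add a third new prime, with vector $0$, so as to approximate $w_i$ within $\delta$. The resulting point is within $\delta$ of $z_{s+1}$, so it lies in $K$ and we have a filling. ∎

**Lemma 13.** *From a scheme without a good layering one can compute $B$ such that every filling satisfies one of the following.*

1. *Some size coordinate of a single slot or a pool is at most $B$.*
2. *The vector $\lambda_p$ of some simple slot satisfies $\langle m,\lambda_p\rangle=c$, where $m$ and $c$ are integral, $0<\|m\|_1\le B$ and $|c|\le B$.*

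*Proof.* Let $N=|\mathcal A^+|$. By Cramer's rule we can compute $G\ge2$ with the following property. Let $F$ be the common kernel of a subset of $\mathcal A^+$, and suppose the forms in that subset have absolute value at most $\eta$ at $z$. Then some $z'\in F$ satisfies

$$\|z-z'\|\le G\eta\quad\text{and}\quad|a(z)-a(z')|\le G\eta\ \text{ for all }a\in\mathcal A^+.\tag{$*$}$$

For each such $F$ and each simple slot $i$ with $u_i(F)\ne\mathbb R^{r_i}$, compute a non-zero integer vector orthogonal to $u_i(F)$. Let $\mu\ge1$ bound the $1$-norms of these vectors. Let $\tau\ge1$ be an integer bounding the logarithms of the named primes, and put $B=\mu G^{N+1}\tau$.

Consider a filling for which the first alternative fails. Its point $z$ lies in $K$. List the numbers $\tau$ and $\max(\tau,a(z))$, for $a\in\mathcal A^+$, in increasing order. Cut the list wherever an entry exceeds $G$ times its predecessor, and number the pieces $0,\dots,s$. Let $\ell(a)$ be the piece containing $\max(\tau,a(z))$, and let $\tau_l$ be the largest entry of piece $l$.

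Entries of one piece differ by a factor of at most $G^N$. In particular $\tau_0\le B$, so $\ell$ is a layering. It satisfies (a), with $z_0=z$. It also satisfies (b): forms of level at least $l$ exceed $G\tau_{l-1}$ at $z$, so $(*)$ with $F=F_l$ and $\eta=\tau_{l-1}$ supplies $e_l$.

Therefore (c) fails for some simple slot $i$, say of level $l$. Let $m$ be the vector computed for $i$ and $F_{l+1}$. By $(*)$, and since $w_i(z)\ge1$,

$$|\langle m,u_i(z)\rangle|\le\mu G\tau_l\le\mu G^{N+1}\max(\tau,w_i(z))\le B\,w_i(z).$$

Dividing by $w_i(z)$ gives the second alternative. ∎

**Theorem 14.** *Assume (LI). Then it is decidable whether an existential sentence built from $<$ and relations fo-definable in $(\mathbb N;\times,1,2,\dots)$ is true, even when the definitions are part of the input.*

*Proof.* It suffices to decide whether a scheme has a filling. If it has a good layering, accept by Lemma 12. Otherwise compute $B$ as in Lemma 13, and branch over the following finitely many cases. All newly named primes are at most $2^B$ and distinct from those already named.

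- *A single slot has $w_i\le B$.* Name its prime.
- *A pool has $w_i\le B$.* Replace the pool by named slots for its primes.
- *A pool has $u_{ij}\le B$.* Move its primes with $(\lambda_p)_j>0$ into named slots, and delete coordinate $j$ from the remaining pool.
- *A simple slot has $\langle m,\lambda_p\rangle=c$.* If this equation has integer solutions, write them as $\lambda^0+M\lambda'$ with $\lambda'\in\mathbb Z^{r_i-1}$. Substitute $u_i=w_i\lambda^0+Mu_i'$ in all forms.

When a pool is split, substitute for its old coordinates the sums of the corresponding new ones, and require $\lambda_p\ge0$ in the new named slots.

A filling of any new scheme gives a filling of the old one. By Lemma 13, every filling of the old scheme arises in this way. Each branch decreases the triple

$$\Big(\sum_{i\text{ pool}}(r_i+1),\ \ \text{number of single slots},\ \ \sum_{i\text{ simple}}r_i\Big)$$

in the lexicographic order. By König's lemma the search tree is finite. ∎

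Some information about the numbers $1/\log p$ is unavoidable here.

**Proposition 15.** *Without assuming (LI), any algorithm for the problem in Theorem 14 yields an algorithm that decides, given primes $p_1,\dots,p_k$ and integers $m_1,\dots,m_k$, whether $\sigma=\sum_im_i/\log p_i$ is zero.*

*Proof.* On the box $\prod_i[1,p_i]$, let $f(\bar t)=\sum_im_i\log t_i/\log p_i$. By numerical approximation, compute a finite union $Y$ of sub-boxes with rational corners, containing every point where $f$ is within $1/8$ of $\frac12+\mathbb Z$ and no point where $f$ is an integer. Consider the sentence

> there are $x\ge1$ and $y_i\in\{1,p_i,p_i^2,\dots\}$ with $(x/y_1,\dots,x/y_k)\in Y$.

After clearing denominators, it has the form required in Theorem 14. Note that $f(x/y_1,\dots,x/y_k)\equiv\sigma\log x\pmod1$. If $\sigma=0$, the sentence is therefore false. If $\sigma\ne0$, the numbers $\sigma\log x$ are dense modulo 1. Choose $x$ with $\sigma\log x$ close to $\frac12$ modulo 1, and let $y_i$ be the largest power of $p_i$ not exceeding $x$. This makes the sentence true. ∎

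## 5 Final remarks

Without constants, adding the order raises the worst-case complexity of CSPs over Skolem Arithmetic from NP to exactly NEXP. The proof also sharpens the lower bound of [1]. A true ratio sentence has a solution in positive integers: keep the quotients fixed, perturb the non-dividends to rationals, and scale. So EPAD is NEXP-hard without equations or constants, using only strict homogeneous inequalities and divisibilities between variables, with each dividend occurring in just one divisibility.

Two directions remain open. The first is classification. Table 1 shows three kinds of behaviour, and we do not know whether there are others.

**Question.** Let $\Gamma$ be a finite signature fo-expansion of $(\mathbb N;\times)$. Is $\mathrm{CSP}(\Gamma,<)$ always in P, NP-complete or NEXP-complete?

The second is the complexity with constants. Theorem 10 supplies a lower bound, but we have not extracted an elementary upper bound from the proof of Theorem 14, even under (LI).

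## Appendix

### Proof of Theorem 3

We claim no novelty here. We follow the route of [1], combining arithmetic on packed truth tables (compare [4]) with the encoding of Manders and Adleman [14]. A *program* is a straight-line program over $\mathbb N$ that starts from $1$ and uses sum, difference, product, quotient and remainder.

**Step 1: truth tables.** Let $\psi$ be a prenex quantified Boolean formula whose matrix uses $\neg$ and $\wedge$. List its $k\ge1$ variables with the free ones first, followed by the bound ones from outermost to innermost. Identify assignments with binary numbers, the first variable being least significant. We construct in polynomial time a program for $\sum_i\psi(i)2^i$, where $i$ ranges over assignments to the free variables.

Put $N=2^k$. For $f:\{0,\dots,N-1\}\to\{0,1\}$ write $f[X]=\sum_if(i)X^i$, padding shorter tables with zeros. If $X\ge2$ and $Y\ge X^{N+1}$, then $f[X]<Y-X$, and so

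$$f[X]=f[Y]\bmod(Y-X).$$

With $Z=X^{N+1}$ we also have

$$(f\wedge g)[X]=\Big(\big(f[XZ]\cdot g[Z^{N-1}]\big)\bmod(Z^N-1)\Big)\bmod Z.$$

Indeed, the product is congruent modulo $Z^N-1$ to $\sum_{i,j}f(i)g(j)X^iZ^{(i-j)\bmod N}$. In this sum each power of $Z$ has coefficient less than $X^N<Z-1$, and the constant coefficient is $(f\wedge g)[X]$. Together, the two identities compute $(f\wedge g)[X]$ in $O(k)$ operations from $X$, $f[Y]$ and $g[Y]$, where $Y=X^{N(N+1)^2}$.

The table of variable number $j$, for $0\le j<k$, is $X^{2^j}\prod_{h\ne j}(1+X^{2^h})$. A table on $j$ variables is negated by subtracting it from $(X^{2^j}-1)/(X-1)$. A universal quantifier on the last variable is the conjunction of the two halves of the table, which are a quotient and a remainder. Existential quantifiers are obtained by negation.

Now let $X_0=2$ and $X_{h+1}=X_h^{N(N+1)^2}$. Evaluate each subformula at $X_h$, where $h$ is the number of conjunctions and quantifiers above it. This gives the required program.

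**Step 2: Subset Sum.** Take an instance $a_1,\dots,a_k\in\mathbb N$ with target $b$. Let $C=1+\sum_ja_j$, let $e$ be least with $2^e\ge4kC$, and let $p_j$ be the $j$-th prime. For $J\subseteq\{1,\dots,k\}$ put

$$g_j=p_j\lceil a_jp_j^{e-1}/C\rceil+1,\qquad K=\prod_jp_j^e,\qquad x_J=K\sum_{j\in J}\frac{g_j}{p_j^e},\qquad H=x_{\{1,\dots,k\}}.$$

We have $0<g_j/p_j^e-a_j/C<1/(kC)$. Hence $\lfloor Cx_J/K\rfloor=\sum_{j\in J}a_j$, and $H<K$.

The integers $x\in[0,H]$ with $K\mid x(H-x)$ are exactly the $x_J$. In one direction, $p_j^e$ divides $H-x_J$ if $j\in J$, and divides $x_J$ otherwise. In the other, no $p_j$ divides $H$, so each $p_j^e$ divides $x$ or $H-x$. For $J=\{j:p_j^e\mid H-x\}$ we obtain $x\equiv x_J\pmod K$, and thus $x=x_J$. So the instance is solvable iff some $x\in[0,H]$ satisfies

$$K\mid x(H-x)\quad\text{and}\quad bK\le Cx<(b+1)K.\tag{$\dagger$}$$

The numbers $C,H,K$ are computable in logarithmic space, since iterated sums, iterated products and quotients are [10].

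**Step 3: scaling up.** Take a language in NEXP. After exponential padding it lies in NP, and so reduces to Subset Sum in logarithmic space. The resulting numbers $b,C,H,K$ have exponentially many bits. Each bit is computable in polynomial space from the original input and the position of the bit. The standard reduction from PSPACE gives, in polynomial time, quantified Boolean formulas for these bits, with the position as free variables. Step 1 turns them into programs for $b,C,H,K$.

Express the programs, the condition $x\le H$ and $(\dagger)$ by polynomially many equations over $\mathbb N$, using slack variables for inequalities and remainders. These equations are solvable iff the input is in the language. A program of length $h$ produces no value above $T_h$, so any solution is at most doubly exponential in a polynomial of the input length.

Finally, shift every unknown by 1 to make it positive, move negative terms across, add 1 to both sides, and introduce unknowns for the subterms. The equations then have the three required forms. If they are solvable at all, they are solvable in $\{1,\dots,T_n\}$ for a polynomially bounded $n$, which the reduction outputs. ∎
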